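# The Undirected m-Peripatetic Salesman Problem: Exact Lifting of Traveling Salesman Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *m-Peripatetic Salesman Problem* (m-PSP) asks for $m$ edge disjoint Hamiltonian cycles of least total cost in a complete graph on $n$ vertices. For all $n\ge 6$ and $2\le m\le (n-1)/2$, this article determines the dimension of the 3-index polytope. It shows that a facet of the traveling salesman polytope, imposed on one cycle, remains a facet exactly when it is not an upper bound $x_e\le1$. For $n\ge9$, the dimension of the lift of every face is obtained. For large $n$ and $t\le (n-1)/8$, the result extends to lifting from $t$ cycles to $m>t$ cycles. Finally, suppose the vertices fall into two or more classes of at least $2m+1$ interchangeable vertices. Then faces can be imposed on all cycles at once with no loss of dimension, and aggregated facets are facets in the 2-index space. The bound $2m+1$ is best possible.

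**Key Words:** Peripatetic Salesman Problem, Traveling Salesman Problem, Facets, Lifting, Hamiltonian Decomposition.

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ vertices, with a cost on each edge, and call a Hamiltonian cycle of $G$ a *tour*. A *solution* of the undirected *m-Peripatetic Salesman Problem* (m-PSP) is a sequence of $m$ edge disjoint tours, and a cheapest solution is sought. The case $m=1$ is the *Traveling Salesman Problem* (TSP). Throughout, $n\ge6$ and $2\le m\le r$, where $r=\lfloor (n-1)/2\rfloor$.

The problem goes back to Krarup [13]. De Kort [6] solved the case $m=2$ by branch-and-bound, and Duchenne, Laporte and Semet [7] proposed a 3-index model and a 2-index relaxation. The closest earlier work is their polyhedral study [8]. Its Theorem 3 states that every TSP facet, written for one of the tours, is a facet of the 3-index polytope. Its Theorem 11 states that subtour elimination constraints are facets of the 2-index relaxation. Aggregated comb and clique tree inequalities are shown there to be valid, but not to be facets. Helmberg [11] proved an analogous lifting theorem for a different problem, the m-cost asymmetric TSP.

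Two statements of [8] need correction. (We refer to the 2005 report, and have not been able to compare the journal version.) Theorem 3 fails for the facet $x_e\le 1$, since placing $e$ in one tour excludes it from all the others. Its proof examines only equations in the variables of a single tour, so it does not rule out such effects for other facets. Also, the dimension $mn(n-5)/2$ given in Theorem 1 is too small. We use neither statement.

This article corrects the lifting theorem and strengthens it in three directions.

1. We find exactly which TSP facets lift, for all $n$ and $m$ in the above range. For $n\ge 9$ we compute the dimension of the lift of every face (Theorems 1 and 2).
2. For large $n$ and $t\le(n-1)/8$, we do the same for the faces of the t-PSP polytope, $t<m$ (Theorem 3).
3. For faces with classes of at least $2m+1$ interchangeable vertices, we lift $m$ faces simultaneously (Theorem 4). Under this condition, aggregated subtour, comb and clique tree inequalities are facets of the true m-PSP polytope in the 2-index space (Theorems 5 to 7).

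The constructions rely on the amalgamation method of Hilton [12], in the form given by Bahmanian and Rodger [1]. Buchanan [3] earlier used this method to decompose the complement of a given 2-factor into tours.

Section 2 treats the 3-index formulation and Section 3 the 2-index formulation. Conclusions follow in Section 4.

## 2 3-index formulation

We identify edge sets with their incidence vectors and write $\mu(D)=\sum_{e\in D}\mu_e$. For $S\subset V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$. Let $\mathcal C_m$ be the convex hull of the solutions $x=(x^1,\dots,x^m)$, where $x^k\in\mathbb R^E$ is the $k$th tour. The TSP polytope $\mathcal C_1$ has dimension $d=n(n-3)/2$, and each inequality $x_e\le1$ defines one of its facets [9]. Put
$$m^*=m\ \text{ if } n\ge 2m+2,\qquad m^*=m-1\ \text{ if } n=2m+1 .$$
Note that $m^*\ge2$.

A *potential* is a vector $\hat u\in\mathbb R^E$ with $\hat u_{ij}=u_i+u_j$ for some $u\in\mathbb R^V$. The potentials form a space $U$ of dimension $n$. Since $\dim\mathcal C_1=d$, they are exactly the vectors that are constant on tours. A potential that vanishes on a connected nonbipartite spanning subgraph, such as the complement of a tour, is zero. For $N\subseteq E$, we denote by $\mathbb R^N$ the space of vectors supported on $N$.

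### 2.1 Completing a given tour

Let $\Pi$ be a partition of $V$ into *classes*. A *block* is the set of edges inside one class, or between two given classes. The *outline* of an edge set is the multigraph obtained by shrinking each class to a node, so that edges inside a class become loops.

A multigraph on the classes is *admissible* if it is connected and each node $A$ has degree $2|A|$. A family of multigraphs *fits* if, in total, it has at most $\binom{|A|}2$ loops at each node $A$ and at most $|A||B|$ edges between any two nodes $A,B$.

**Lemma 1** (Bahmanian and Rodger). *Admissible multigraphs that fit are the outlines of edge disjoint tours.*

*Proof.* Give each multigraph its own color. By Theorem 3.1 of [1], every node $A$ of their union can be split into $|A|$ vertices, leaving no loops, with three properties:

- The degree of $A$ in each color is shared as evenly as possible among these vertices.
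- The edges in each block are spread as evenly as possible over its vertex pairs.
- A color whose degree at every node $A$ is an even multiple of $|A|$ keeps its number of components.

The resulting graph is therefore simple, and each color is connected and 2-regular. □

Let $aa'$ and $bb'$ be edges of a tour $C$, with $a,a',b,b'$ in this cyclic order. Let $I$ be the set of vertices strictly between $a'$ and $b$, and $J$ the set strictly between $b'$ and $a$. The two edges are *distant* if $I$ and $J$ are nonempty. Put $Q=\{ab,a'b',ab',a'b\}$.

A *linkage* consists of an $a$–$a'$ path and a $b$–$b'$ path whose vertex sets partition $V$. It becomes a tour when either $\{ab,a'b'\}$ or $\{ab',a'b\}$ is added. Let $\varepsilon=1$ if $n$ is even and $\varepsilon=2$ if $n$ is odd.

**Lemma 2.** *Let $n\ge8$ and $n\ne11$. For any two distant edges of a tour $C$, the set $E\setminus(C\cup Q)$ contains $\varepsilon$ linkages and $q=r-1-\varepsilon$ tours, all edge disjoint.*

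*Proof.* By symmetry assume $|I|\le|J|$. For $n\le10$, take $C=(0,1,\dots,n-1)$, $a=0$, $a'=1$ and $b'=b+1$, so that $3\le b\le n/2$. Table 1 covers these cases.

Table 1: Linkages and tours, written as vertex sequences.

| $n$ | $b$ | linkages | tours |
|---|---|---|---|
| 8 | 3 | (061, 35274) | 02463715 |
| 8 | 4 | (0361, 4275) | 02531746 |
| 9 | 3 | (0571, 36284), (0681, 35274) | 024615837 |
| 9 | 4 | (0271, 46385), (0731, 48625) | 035742816 |
| 10 | 3 | (0571, 392684) | 0251649738, 0635918247 |
| 10 | 4 | (0371, 468295) | 0624931857, 0253619748 |
| 10 | 5 | (0371, 528496) | 0275931864, 0741926358 |

Now let $n\ge12$. Choose a vertex $p$ that is not adjacent on $C$ to any of $a,a',b,b'$, taking $p\in I$ if $|I|\ge4$ and $p\in J$ otherwise. We use the partition into the five singletons $a,a',b,b',p$ and the sets $X=I\setminus\{p\}$ and $Y=J\setminus\{p\}$. The sizes $\xi=|X|$ and $\eta=|Y|$ satisfy
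$$1\le\xi<\eta,\qquad \xi+\eta=n-5\ge7,\qquad \eta\ge3+\varepsilon,\qquad 2q=\xi+\eta-\varepsilon .$$
Let $D_1$ be the outline of $C$, and define two more multigraphs.

- $D_2$ consists of the path $(b,a,p,a',b')$, the edges $b'X$ and $bY$, $2\xi-1$ edges $XY$, and $\eta-\xi$ loops at $Y$.
- For odd $n$, $D_3$ consists of the path $(a,b',p,b,a')$, the edges $aX$ and $a'Y$, $2\xi-1$ edges $XY$, and $\eta-\xi$ loops at $Y$.
- For even $n$, $D_3$ consists of the edges $ab'$, $a'b$ and $pX$, $\xi-1$ edges $XY$, and $(\eta-\xi+1)/2$ loops at $Y$.

Both $D_1$ and $D_2$ are admissible. The multigraph $D_3$ has degree $\varepsilon|A|$ at each node $A$, and is admissible for odd $n$.

We check that the three multigraphs fit. No edge at $a,a',b$ or $b'$ is repeated. There are at most two edges $pY$. There is at most one edge $pX$ unless $p\in I$, in which case there are at most $3\le\xi$. Only $D_1$ has loops at $X$. The number of loops at $Y$ is at most $\eta-1+2(\eta-\xi)\le\binom\eta2$; this inequality is clear for $\eta\ge6$, and follows from $\xi\ge7-\eta$ for $\eta=4,5$. Finally, $D_1$ has no edge $XY$, so the number of unused edges $XY$ is
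$$\xi\eta-(2\xi-1)-(\varepsilon\xi-1)=2q-1+(\xi-1)(\eta-3-\varepsilon)\ge2q-1. \tag{1}$$

Remove $D_1,D_2,D_3$ from the outline of $E$. The remainder $D$ has degree $2q|A|$ at each node $A$. We decompose it by the usual proof of Petersen's 2-factor theorem. Give $D$ an Eulerian orientation. By (1), we can select $q$ arcs between $X$ and $Y$ that have the same direction. Replace each node $A$ by $|A|$ vertices that each take $q$ of its outgoing arcs, and $|A|$ vertices that each take $q$ of its incoming arcs. Do this so that the selected arcs have a common tail.

By König's theorem, this $q$-regular bipartite multigraph splits into $q$ perfect matchings, each containing one selected arc. Hence $D$ splits into $q$ multigraphs with degrees $2|A|$, each containing an edge $XY$. These are connected. Indeed, a component avoiding $X$ and $Y$ would be a cycle on singletons, whereas $D$ has at most the two edges $pb,pb'$ between singletons.

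Apply Lemma 1 to these $q$ multigraphs together with $D_1$, $D_2$ and, for odd $n$, $D_3$. The first $q$ tours avoid $Q$. The tour obtained from $D_2$ contains $(b,a,p,a',b')$, so deleting $ab$ and $a'b'$ leaves a linkage. For odd $n$, deleting $ab'$ and $a'b$ from the tour obtained from $D_3$ leaves a second linkage.

The tour obtained from $D_1$ consists of $aa'$, $bb'$, an $a'$–$b$ path through $I$, and a $b'$–$a$ path through $J$. Relabeling vertices within $I$ and within $J$ turns it into $C$ and preserves the other properties. □

**Lemma 3.** *Let $n\ge7$ and let $C$ be a tour. Suppose that $\sum_{k=2}^{m^*}\lambda^kx^k$ is constant on the solutions with $x^1=C$. Then each $\lambda^k$ agrees with a potential on $E\setminus C$.*

*Proof.* Fix $k$ and put $\mu=\lambda^k$. Say that $\mu$ is *balanced* on a 4-cycle if it has the same sum on both pairs of opposite edges. Suppose two solutions with $x^1=C$ differ only as follows: tour $k$ trades one such pair for the other and, if $n=2m+1$, tour $m$ makes the reverse trade. Then the hypothesis shows that $\mu$ is balanced on that 4-cycle.

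First let $n\ne7,11$. Lemma 2 gives two such solutions for each pair of distant edges. Use one linkage for tour $k$ and, if $n=2m+1$, the other for tour $m$. At most $q$ positions remain, and the $q$ tours fill them. Thus $\mu$ is orthogonal to the vector $z$ that equals $1$ on $ab,a'b'$, equals $-1$ on $ab',a'b$, and is zero elsewhere.

There are $n(n-5)/2$ pairs of distant edges, and their vectors are linearly independent. Indeed, for $S=I\cup\{a',b\}$ we have $z(\delta(S))=2$. The vector $z'$ of any other pair has $z'(\delta(S))=0$, because one edge of that pair is not in $\delta(S)$.

All these vectors lie in the kernel of the vertex-edge incidence matrix of $E\setminus C$, which has dimension $|E|-2n=n(n-5)/2$. They therefore span it. So the restriction of $\mu$ to $E\setminus C$ lies in the row space of this matrix, as required.

Now let $n\in\{7,11\}$ and $V=\mathbb Z_n$. As $n$ is prime, the sets $H_j=\{\{i,i+j\}:i\in V\}$, $1\le j\le r$, are edge disjoint tours, and we may assume $C=H_1$. For $j\ge3$, trading edges along the 4-cycle $(i,i+2,i+2+j,i+j)$ is a 2-opt move on both $H_2$ and $H_j$, so it yields two tours. Take $H_2$ as tour $k$. Take $H_j$ as tour $m$ if $n=2m+1$, and leave it unused otherwise. Fill the remaining positions from the other $r-3$ tours. It follows that $\mu$ is balanced on all these 4-cycles.

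Since $H_2$ is an odd cycle, we may subtract a potential so that $\mu=0$ on $H_2$. Then $\mu_{i,i+j}=-\mu_{i+2,i+2+j}$ for all $i$. As $n$ is odd, $\mu=0$ on every $H_j$ with $j\ge 3$. □

### 2.2 Lifting a TSP face

The potential in Lemma 3 may depend on $C$. The next two lemmas remove this dependence.

**Lemma 4.** *Let $\hat u\neq0$ be a potential supported on the union of $2t$ tours. Then $n\le8t$. If $t=1$ and $n\in\{7,8\}$, one of the following holds:*

*(i) for some set $A$ of four vertices and some $\tau\ne0$, $u=\tau$ on $A$ and $u=-\tau$ on $V\setminus A$;*

*(ii) $n=7$ and the support of $\hat u$ has 14 edges.*

*Proof.* We may assume $n\ge4t+2$. Let $\tau\ne0$ be a value of $u$, and put $A=\{i:u_i=\tau\}$ and $B=\{i:u_i=-\tau\}$. The support has maximum degree at most $4t$, and it joins a vertex of $A$ to every other vertex outside $B$. Hence $|B|\ge n-1-4t>0$, and symmetrically $|A|\ge n-1-4t$.

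The support contains $E(A)$, so $\binom{|A|}2\le2t(|A|-1)$, which gives $|A|\le4t$. Likewise $|B|\le4t$. If $A\cup B=V$, then $n\le8t$. In this case (i) holds for $t=1$ and $n\in\{7,8\}$, after exchanging $A$ and $B$ if necessary.

Otherwise, every vertex outside $A\cup B$ is joined in the support to all of $A\cup B$. Then $2(n-1-4t)\le|A|+|B|\le4t$, so $n\le6t+1$. For $t=1$ and $n\ge7$ this forces $n=7$ and $|A|=|B|=2$, and the support has $12+2$ edges. □

**Lemma 5.** *Let $\mathcal T$ be a nonempty set of tours and $N$ the set of edges common to all of them. Assume that $n\ge9$, or that $n\in\{7,8\}$ and $|\mathcal T|\ge d$. If $\mu$ agrees with a potential on $E\setminus C$ for every $C\in\mathcal T$, then $\mu\in U+\mathbb R^N$.*

*Proof.* Each $C\in\mathcal T$ supports exactly one vector of $\mu+U$. Let $\mathcal M$ be the set of these vectors. It suffices to show that $|\mathcal M|=1$. For $n\ge9$ this follows from Lemma 4.

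Let $n\in\{7,8\}$ and suppose $|\mathcal M|\ge2$. Apply Lemma 4 to $\hat u=\nu-\nu'$, for distinct $\nu,\nu'\in\mathcal M$.

In case (i), the supports of $\nu$ and $\nu'$ together cover $E(A)$ and $E(V\setminus A)$. They therefore induce complementary three-edge paths on $A$. On $V\setminus A$, each has at least one edge if $n=7$, and a three-edge path if $n=8$. Moreover $\nu=2\tau$ on its path in $A$. Thus $\nu'$ is determined by $\nu$ and one three-edge path of the support of $\nu$.

In case (ii), the two supports are disjoint tours. Then $\hat u=\nu$ on an odd tour, so $\nu$ alone determines $\hat u$ and $\nu'$.

If $n=8$, it follows that $|\mathcal M|\le9$ and that each support lies in at most two tours. Hence $|\mathcal T|\le18<d$, a contradiction.

If $n=7$, each support contains a three-edge path and an edge sharing no vertex with it. Take $\nu$ with a smallest support, of size $s$.

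- If $s=4$, then $|\mathcal M|\le2$ and each support lies in at most four tours.
- If $s=5$, then $|\mathcal M|\le4$ and each support lies in at most two tours.
- If $s\ge6$, then $|\mathcal M|\le9$ and each support lies in one tour.

Hence $|\mathcal T|\le9<d$, again a contradiction. □

For a face $F$ of $\mathcal C_1$, let $F^k=\{x\in\mathcal C_m:x^k\in F\}$. This is a face of $\mathcal C_m$.

**Theorem 1.** *We have $\dim\mathcal C_m=m^*d$. Let $F$ be a facet of $\mathcal C_1$ or, if $n\ge9$, any nonempty face. If exactly $f$ edges belong to all tours of $F$, then*
$$\dim F^k=\dim F+(m^*-1)(d-f). \tag{2}$$

*Proof.* We also prove (2) for $F=\mathcal C_1$, which gives the first assertion. By symmetry take $k=1$. If $n=2m+1$, then $x^m$ is an affine function of the other tours. So in all cases we may work with the coordinates $x^1,\dots,x^{m^*}$.

Let $N$ be the set of the $f$ common edges, and $\Lambda_F$ the space of linear functions that are constant on $F$. Let $\Lambda$ be the space of those $(\lambda^1,\dots,\lambda^{m^*})$ for which $\sum_k\lambda^kx^k$ is constant on $F^1$. We claim that
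$$\Lambda=\Lambda_F\times(U+\mathbb R^N)^{m^*-1}. \tag{3}$$
Since $U\cap\mathbb R^N=\{0\}$, the space $U+\mathbb R^N$ has codimension $d-f$ in $\mathbb R^E$. Thus (3) implies (2).

The inclusion $\supseteq$ holds because on $F^1$ the tours $2,\dots,m$ avoid $N$. For the converse, it suffices to show that every member of $\Lambda$ has $\lambda^k\in U+\mathbb R^N$ for $k\ge2$. Indeed, $\lambda^1x^1$ is then constant on $F^1$. Every tour extends to a solution by Walecki's decomposition [14], as noted in [8], so $\lambda^1\in\Lambda_F$.

For $n\ge7$, the required statement follows from Lemmas 3 and 5, because a facet contains at least $d$ tours.

It remains to treat $n=6$, where $m=2$. Let $W$ be the space of vectors $\mu$ such that, for each tour $C$ of $F$, $\mu$ is constant on the tours disjoint from $C$. This space contains $\lambda^2$ and $U+\mathbb R^N$. It is therefore enough to prove $\dim(W/U)\le f$.

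We use the classical duality of $K_6$ [4, Chapter 6]. Its six 1-factorizations are the vertices of a complete graph $K^*$ whose edges are the 15 perfect matchings. Each matching joins the two factorizations containing it, and two matchings are disjoint exactly when they are adjacent in $K^*$. Tours are thus pairs of adjacent edges of $K^*$.

For $\mu\in W$, give each matching $M$ the weight $w(M)=\mu(M)-\mu(E)/5$. The weights have two properties:

- They sum to zero at each vertex of $K^*$.
- If two edges at a vertex form a tour of $F$, the other three edges at that vertex have equal weights.

If $w=0$, then $\mu$ is constant on tours, so $\mu\in U$. We must therefore show that the weightings with these properties form a space of dimension at most $f$. For $n=6$ there are four types of facets [2].

*Type $x_e\ge0$.* At each vertex of $K^*$ exactly one matching contains $e$, and any two of the other four form a tour of $F$. So $w$ is constant at each vertex, and $w=0$. This also settles $F=\mathcal C_1$.

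*Type $x_e\le1$.* At each vertex, the four matchings avoiding $e$ have equal weights. The matchings avoiding $e$ form a connected subgraph of $K^*$, so they all have the same weight. This weight determines $w$, and the dimension is at most $1=f$.

*Type $x(E(S))\le2$ with $|S|=3$.* A matching has one or three edges in $\delta(S)$. As $|\delta(S)|=9$, each factorization has two matchings of the latter kind. These six matchings form two 1-factorizations of $K_{3,3}$, and hence two vertex disjoint triangles of $K^*$, say $123$ and $456$. Any two adjacent edges joining the triangles form a tour of $F$. Again $w$ is constant at each vertex, and $w=0$.

*Type $x(E(S))+x(M)\le4$ with $|S|=3$ and $M\subset\delta(S)$ a perfect matching.* In the same notation let $M=12$. For $j\in\{4,5,6\}$, the matchings $12$, $1j$, $2j$, $3j$ contribute $3,1,1,2$ to the left-hand side. So $F$ contains the tours $\{3j,3j'\}$, $\{12,1j\}$ and $\{12,2j\}$. The first family gives $w=0$ at vertex 3, and the others then give $w=0$ at vertices 1 and 2. The zero sums force $w=0$ on the triangle $456$. □

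**Theorem 2.** *Let $F$ be a facet of $\mathcal C_1$. Then $F^k$ is a facet of $\mathcal C_m$ if and only if $F$ is not defined by an inequality $x_e\le1$. If $n\ge2m+2$, the inequality $\sum_kx^k_e\le1$ defines a facet of $\mathcal C_m$.*

*Proof.* By (2), $F^k$ has codimension $1+(m^*-1)f$. For a facet, $f\ge1$ means that $F=\{x\in\mathcal C_1:x_e=1\}$ for some $e$, and then $f=1$. This proves the first assertion.

Take this $F$ and let $n\ge2m+2$. The face $\sum_kx^k_e=1$ is proper because $mn<|E|$. It contains $F^1$, which has dimension $m(d-1)$. It also contains $F^2,\dots,F^m$, and $(x^1_e,\dots,x^m_e)$ is the $k$th unit vector on $F^k$. Its dimension is therefore at least $m(d-1)+m-1=md-1$. □

### 2.3 Lifting from t tours to m tours

The same method applies to inequalities involving several tours. We use Theorem 1.1.3 of Csaba, Kühn, Lo, Osthus and Treglown [5]: for sufficiently large $n$, a regular graph on $n$ vertices of even degree at least $\lfloor n/2\rfloor$ decomposes into Hamiltonian cycles.

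**Theorem 3.** *There is a constant $n_0$ with the following property. Let $1\le t<m$ and $n\ge\max\{n_0,8t+1\}$. Let $F$ be a nonempty face of $\mathcal C_t$, and suppose exactly $f$ edges are used by every solution in $F$. Then*
$$\dim\{x\in\mathcal C_m:(x^1,\dots,x^t)\in F\}=\dim F+(m^*-t)(d-f).$$
*In particular, every facet of $\mathcal C_t$ other than those defined by $\sum_{k\le t}x^k_e\le1$ gives a facet of $\mathcal C_m$.*

*Proof.* Fix a solution in $F$ and let $H$ be the graph of its unused edges. It is regular of degree $n-1-2t\ge3(n-1)/4$. By Ore's theorem [15], any two vertices of a graph are joined by a Hamiltonian path if the minimum degree exceeds half the order. For large $n$, this applies to $H$ after deleting at most four vertices and a subgraph of maximum degree at most four.

Let $Q=\{ab,a'b',ab',a'b\}$ be any 4-cycle of $H$. Take a common neighbor $p\notin\{b,b'\}$ of $a$ and $a'$, and a Hamiltonian $b$–$b'$ path of $H-\{a,a',p\}$. This gives a linkage avoiding $Q$. Among the remaining edges, construct a second linkage in the same way if $n$ is odd. If $n$ is even, take instead a perfect matching of $V\setminus\{a,a',b,b'\}$ from a Hamiltonian path on that set.

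Deleting all these edges and $Q$ from $H$ leaves a regular graph of degree $2(r-t-\varepsilon)\ge n/2$. By [5] it decomposes into tours. In particular, the fixed solution extends to $m$ tours.

Suppose $\sum_{k\le m^*}\lambda^kx^k$ is constant on the lifted face, and let $\mu=\lambda^k$ with $k>t$. The trade used in Lemma 3 shows that $\mu$ is balanced on every 4-cycle of $H$. Hence $\varphi(a,a')=\mu_{ab}-\mu_{a'b}$ does not depend on the common neighbor $b$ of $a$ and $a'$.

Any three vertices have a common neighbor, so $\varphi(a,a')+\varphi(a',a'')=\varphi(a,a'')$. Thus $\varphi(a,a')=u_a-u_{a'}$ for some $u$. Then $\mu-\hat u$ takes equal values on adjacent edges of the connected graph $H$, so it is constant on $H$. Constant vectors are potentials, and therefore $\mu$ agrees with a potential on $H$.

By Lemma 4, this potential is the same for all solutions in $F$. Hence $\mu\in U+\mathbb R^N$, where $N$ is the set of the $f$ common edges. Lemma 4 also gives $U\cap\mathbb R^N=\{0\}$. As in (3), the functions that are constant on the lifted face form the space $\Lambda_F\times(U+\mathbb R^N)^{m^*-t}$, and the formula follows. The last assertion is the case $f=0$ and $\dim F=td-1$. □

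### 2.4 Lifting m faces simultaneously

Call a partition $\Pi$ *large* if it has at least two classes, each with at least $2m+1$ vertices. A face of $\mathcal C_1$ is *$\Pi$-symmetric* if it is defined by a valid inequality whose coefficients are constant on each block. This includes $\mathcal C_1$ itself. Whether a tour belongs to such a face depends only on its outline.

In any partition, if a class $B\ne V$ has at least $2m$ vertices, then any $m$ tours fit on all blocks incident with $B$. Indeed, counted with multiplicity, they have at most
$$m(|B|-1)\le\tbinom{|B|}2\ \text{ edges inside } B,\qquad 2m|A|\le|A||B|\ \text{ edges between } A \text{ and } B. \tag{4}$$

**Theorem 4.** *Let $\Pi$ be large and let $F_1,\dots,F_m$ be nonempty $\Pi$-symmetric faces of $\mathcal C_1$. Then the face $\Phi=\mathcal C_m\cap(F_1\times\dots\times F_m)$ has the same affine hull as $F_1\times\dots\times F_m$. In particular, $\dim\Phi=\sum_k\dim F_k$.*

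*Proof.* By (4) and Lemma 1, $\Phi$ is nonempty. Let $L$ and $L'\subseteq L$ be the linear spaces parallel to the affine hulls of the product and of $\Phi$. Both are invariant under the group $\Gamma$ of vertex permutations that preserve each class.

Suppose $L'\ne L$. Then some coordinate vector, belonging to an edge $ab$ of one of the tours, has a nonzero orthogonal projection $\lambda=(\lambda^1,\dots,\lambda^m)$ on $L\cap L'^\perp$. Every permutation in $\Gamma$ that preserves $\{a,b\}$ fixes $\lambda$. Hence each $\lambda^k$ is constant on the blocks of the partition $\Pi'$ obtained from $\Pi$ by making $a$ and $b$ singletons.

Since $\lambda$ is constant on $\Phi$, Lemma 1 gives the following property:

(∗) $\sum_k\lambda^k(C_k)$ has the same value for all choices of tours $C_k\in F_k$, disjoint or not, whose $\Pi'$-outlines fit.

We show that each $\lambda^k$ is constant on $F_k$. This gives $\lambda\in L\cap L^\perp=\{0\}$, a contradiction. Fix $k$.

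*Case 1: all classes of $\Pi'$ other than $\{a\}$ and $\{b\}$ have at least $2m$ vertices.* By (4), only the block $\{ab\}$ can be overloaded. For each $l\ne k$, fix a tour of $F_l$ avoiding $ab$. One exists by symmetry, because the class of $b$ in $\Pi$ has at least five vertices. Every tour of $F_k$ fits with these tours, and (∗) applies.

*Case 2: $a$ and $b$ lie in the same class $S$ of $\Pi$, of size $s=2m+1\ge5$.* Put $R=S\setminus\{a,b\}$. The edges of any tour inside $S$ are contained in a Hamiltonian path of the complete graph on $S$. For each $l\ne k$, take a tour of $F_l$ and permute $S$ so that $a$ and $b$ are the first and third vertices of such a path. This tour avoids $ab$, has at most one edge from $a$ to $R$, and has at most $2m-3$ edges inside $R$.

Add any tour of $F_k$ that has at most one edge from $b$ to $R$. The $m$ tours then use:

- the edge $ab$ at most once;
- at most $(m-1)+2\le|R|$ edges from $a$ to $R$;
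- at most $2(m-1)+1=|R|$ edges from $b$ to $R$;
- at most $(m-1)(2m-3)+2m-2=\binom{|R|}2$ edges inside $R$.

The other blocks are covered by (4), so the outlines fit. By (∗), $\lambda^k$ takes a single value $c$ on all tours of $F_k$ with at most one edge from $b$ to $R$.

Now let $C$ be any tour of $F_k$, and let $(v_1,\dots,v_s)$ be a path on $S$ containing $C\cap E(S)$. For $i\ne j$, let $C_{ij}\in F_k$ be an image of $C$ under a permutation of $S$ sending $v_i$ to $a$ and $v_j$ to $b$.

The vector $\lambda^k$ is constant on the blocks of $\Pi'$ and symmetric in $a$ and $b$. Apart from its entry at $ab$, it is therefore obtained from a vector constant on the blocks of $\Pi$ by adding a number $\sigma(v)$ to each edge $av$ and $bv$. Here $\sigma$ is constant on each class of $\Pi$. Let $h_i$ be the sum of $\sigma$ over the two neighbors of $v_i$ on $C$. Then, for some constant $\gamma$,
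$$\lambda^k(C_{ij})=\gamma+h_i+h_j\qquad\text{whenever } v_iv_j\notin C. \tag{5}$$

If $j\in\{1,s\}$ or $v_iv_j\in C$, then $C_{ij}$ has at most one edge from $b$ to $R$, so $\lambda^k(C_{ij})=c$. Taking $j=1$ in (5) gives $h_3=\dots=h_s$, and taking $j=s$ gives $h_1=\dots=h_{s-2}$. As $s\ge5$, all the $h_i$ are equal, and the value in (5) is always $c$. Thus $\lambda^k(C_{ij})=c$ for all $i\ne j$. Since $C$ is itself one of these images, $\lambda^k(C)=c$. □

## 3 2-index formulation

The 2-index model of [7, 8] uses the aggregated variables $x_e=\sum_kx^k_e$. Its polytope $\mathcal C_{2\text{-index}}$ is the convex hull of the binary vectors satisfying $x(\delta(\{i\}))=2m$ for all $i\in V$ and the subtour elimination constraints
$$x(E(S))\le m(|S|-1). \tag{6}$$
Some of these vectors do not decompose into tours. The polytope of the m-PSP itself in this space is
$$\mathcal U_m=\{x^1+\dots+x^m:x\in\mathcal C_m\}\subseteq\mathcal C_{2\text{-index}}.$$
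It is a single point if $n=2m+1$, so we assume $n\ge2m+2$ in this section. By Theorem 1, the affine hull of $\mathcal C_m$ is then the product of $m$ copies of the affine hull of $\mathcal C_1$. Hence $\dim\mathcal U_m=d$.

**Theorem 5.** *Let $\pi$ be constant on the blocks of a large partition. Then $\pi x\le m\pi_0$ is valid for $\mathcal U_m$ if and only if $\pi x\le\pi_0$ is valid for $\mathcal C_1$. In that case the two faces have the same dimension. In particular, one is a facet if and only if the other is.*

*Proof.* By (4) and Lemma 1, there are $m$ edge disjoint tours having the same outline as any given tour. So the maximum of $\pi$ on $\mathcal U_m$ is $m$ times its maximum on $\mathcal C_1$. This proves the first assertion, and shows that the two faces are either both empty or both nonempty.

Suppose the face $F$ of $\mathcal C_1$ is nonempty. The face of $\mathcal U_m$ is the image of $\mathcal C_m\cap(F\times\dots\times F)$ under summation. By Theorem 4, its affine hull is the sum of $m$ copies of the affine hull of $F$, which has dimension $\dim F$. □

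**Theorem 6.** *Consider a clique tree in the sense of [10], with handles $H_1,\dots,H_h$ and teeth $T_1,\dots,T_s$, where $T_j$ meets $t_j$ handles. Put two vertices in the same class if they belong to exactly the same handles and teeth. If every class has at least $2m+1$ vertices, the strong clique tree inequality*
$$\sum_{i=1}^hx(E(H_i))+\sum_{j=1}^sx(E(T_j))\le m\left(\sum_{i=1}^h|H_i|+\sum_{j=1}^s(|T_j|-t_j)-\frac{s+1}2\right)$$
*defines a facet of $\mathcal U_m$. This includes the strong comb inequalities, for which $h=1$.*

*Proof.* Without the factor $m$, the inequality defines a facet of $\mathcal C_1$, by the theorem of Grötschel and Pulleyblank [10]. Its coefficients are constant on the blocks, so Theorem 5 applies. □

**Theorem 7.** *For $2\le|S|\le n-2$, constraint (6) defines a facet of $\mathcal U_m$ if and only if $2m+1\le|S|\le n-2m-1$.*

*Proof.* Subtour elimination constraints define facets of $\mathcal C_1$ [9]. Sufficiency therefore follows from Theorem 5 with the partition $\{S,V\setminus S\}$.

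For necessity, the sets $S$ and $V\setminus S$ define the same face, so assume $|S|\le2m$. If $|S|<2m$, then $\binom{|S|}2<m(|S|-1)$ and the face is empty. If $|S|=2m$, the face satisfies $x_e=1$ for every $e\in E(S)$. Two of these equations are independent modulo the degree equations, because no nonzero potential is supported on two edges. The face thus has dimension at most $d-2$. □

The case $|S|=2m$ and $n\ge4m$ shows that the class size $2m+1$ cannot be lowered in Theorems 4 and 5. Theorem 7 also implies Theorem 11 of [8]. Indeed, $\mathcal U_m\subseteq\mathcal C_{2\text{-index}}$, both polytopes have dimension $d$, and (6) is valid for both.

## 4 Conclusions

For all $n\ge6$ and $2\le m\le(n-1)/2$, the upper bounds $x_e\le1$ are the only TSP facets that fail to give facets of the 3-index polytope. This follows from a dimension formula that covers every face when $n\ge9$, and extends to faces involving $t\le(n-1)/8$ tours when $n$ is large.

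In the 2-index space, aggregation gives an exact correspondence between TSP facets and m-PSP facets for inequalities whose coefficients are constant on the blocks of a large partition. The class size $2m+1$ is optimal as a general condition, although particular inequalities may remain facets with smaller classes. We have not characterized the strong comb and clique tree facets in that range.
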